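\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
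\newcommand{\by}{\mathbf{y}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Discriminators Must Outnumber Generators\\ by a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) satisfies an oracle inequality once its discriminators measure the distance between any two generators up to a constant factor. Zhu, Jiao and Tse call such a design \emph{admissible} and build one with $N^2$ discriminators for $N$ generators. Under total variation distance, Kamath, Pour, Regehr and Woodruff reduced this number to $\tilde O(N^{3/2})$ and raised the possibility that a nearly linear number is enough. We prove that it is not.
\begin{itemize}
\item Lower bound: for every constant factor there is $\delta>0$ such that some families of $N$ generators need $N^{1+\delta}$ discriminators. This holds under total variation and Wasserstein-1 distance, with no restriction on the form of the discriminators.
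\item Consequences: a generator family with covering number $O(\epsilon^{-d})$ can need $\Omega(\epsilon^{-(1+\delta)d})$ discriminators. The bound $\Omega(N^{1+\delta})$ also applies to every learner that evaluates non-adaptively chosen discriminators to constant accuracy, even when the real distribution is one of the generators.
\item Construction: we build graphs of large girth and polynomial average degree that embed, isometrically at short distances, into matrices of constant size over a finite field with the rank metric. Each generator outputs a noisy random compression of one of these matrices.
\end{itemize}
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A GAN~\cite{goodfellow} sees the real distribution only through its discriminators. A very rich discriminator family needs too many samples~\cite{arora}, and a very poor one confuses generators that are far apart. A natural compromise is to keep just enough discriminators to compare the generators with each other. This idea goes back to the minimum distance estimator of Yatracos~\cite{yatracos}. It was developed for GANs by Bai, Ma and Risteski~\cite{bai} and by Zhu, Jiao and Tse~\cite{zjt}.

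Given $N$ generators, the design in~\cite[Theorem 2]{zjt} keeps the best discriminator for each pair. Its authors regard this family as minimal in an informal sense, and conclude that the discriminator needs no more parameters than the generator. If parameters are counted by the logarithm of the size of a family, their design uses twice as many. We ask how far it can be thinned. In particular, are $N^{1+o(1)}$ discriminators enough if we accept an arbitrarily large constant in the oracle inequality?

\subsection{Main contributions}

We answer this question in the negative.
\begin{itemize}
\item \textbf{Lower bound}: for every $\tau>0$ we construct $N$ generators and a set of nearly singular pairs among them, such that no discriminator has advantage more than $\tau$ on more than an $N^{-1-\delta}$ fraction of the pairs. Here $\delta>0$ depends only on $\tau$ (Theorem~\ref{thm:main}). To our knowledge, the published lower bounds that hold for every constant factor are linear in $N$.
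\item \textbf{Consequences}: we obtain polynomially superlinear lower bounds for
\begin{enumerate}
\item admissible discriminator families, under total variation and Wasserstein-1 distance (Theorem~\ref{thm:admissible});
\item dominating sets of the Scheff\'e graph of~\cite{kprw} (Remark~\ref{rem:scheffe});
\item learners, proper or not, that make non-adaptive statistical queries of constant tolerance (Theorem~\ref{thm:sq}).
\end{enumerate}
\item \textbf{Construction}: we embed dense graphs of large girth in the rank metric, with a matrix size that does not grow with the graph (Theorem~\ref{thm:rank}). The constant matrix size is what makes the gain over $N$ polynomial.
\end{itemize}

\medskip
\noindent{\bf Organization of paper.}
Section~\ref{sec:formulation} states the problem and the known bounds. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:construction} describes the generators behind them. The appendices contain the definitions and proofs.

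\medskip
\noindent{\bf Notations.}
We identify a generator with its output distribution, and write $\bbP f=\int f\,d\bbP$. Thus $\TV(\bbP,\bbQ)=\sup_{0\le f\le1}|\bbP f-\bbQ f|$. We call $|\bbP f-\bbQ f|$ the \emph{advantage} of $f$ on the pair $(\bbP,\bbQ)$. Bold letters denote vectors and matrices. For a prime $p$, $\bbF_p$ is the field with $p$ elements and $\overline{\bbF}_p$ is its algebraic closure. The graph distance $\dist_G$ is infinite between different components. The notation $\tilde O$ hides logarithmic factors.

\section{Formulation of the Problem}\label{sec:formulation}

\subsection{Admissible discriminator families}

Under total variation distance, a discriminator is a function $f:\cX\to[0,1]$ on the sample space. A family $\cF$ of discriminators defines the weakened distance
\[
L_\cF(\bbP,\bbQ)=\sup_{f\in\cF}|\bbP f-\bbQ f|.
\]
This is a pseudometric dominated by $\TV$, so the robustness condition in~\cite[Definition 1]{zjt} holds automatically. Only the resolution condition remains.

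\begin{definition}[Admissible family]\label{def:adm}
The family $\cF$ is $(c_1,c_2)$-admissible for the generator family $\cG$ if
\begin{align}\label{eq:adm}
c_1L_\cF(\bbP,\bbQ)\ge\TV(\bbP,\bbQ)-c_2\qquad\text{for all }\bbP,\bbQ\in\cG.
\end{align}
Under the Wasserstein-1 distance, we replace $\TV$ by $W_1$ and require the discriminators to be $1$-Lipschitz instead of $[0,1]$-valued.
\end{definition}

Let $\bbP_X$ be the real distribution, $\hat\bbP_X$ the empirical distribution, and $OPT=\inf_{\bbP\in\cG}\TV(\bbP,\bbP_X)$. By~\cite[Theorem 1]{zjt}, if $\cF$ is admissible, then the generator $\tilde\bbP$ closest to $\hat\bbP_X$ under $L_\cF$ satisfies
\[
\TV(\tilde\bbP,\bbP_X)\le(1+2c_1)\,OPT+2c_1L_\cF(\bbP_X,\hat\bbP_X)+c_2 .
\]
We study the smallest size of an admissible family when $c_1$ is a constant and $|\cG|\le N$.

\subsection{Known bounds}

One discriminator for each pair gives $c_1=1$ and $c_2=0$. For an infinite family with $\epsilon$-covering number $O(\epsilon^{-d})$, the same design applied to a covering gives a $(1,4\epsilon)$-admissible family of size $O(\epsilon^{-2d})$~\cite{zjt}.

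The closest work to ours is that of Kamath, Pour, Regehr and Woodruff~\cite{kprw}, who meet condition~\eqref{eq:adm} in locally private hypothesis selection. They show that $O(N^{3/2}\sqrt{\log N})$ discriminators achieve $c_1=6$ and $c_2=0$. They report small simulations that point to a nearly linear bound. They also prove a barrier of order $N^{3/2}/\sqrt{\log N}$ for their method of analysis. That barrier concerns abstract digraphs, which are not shown to arise from distributions.

For actual distributions, a linear lower bound comes from the parity example of statistical query learning~\cite{kearns}. Take the densities $1+\chi$, where $\chi$ ranges over $N$ nontrivial characters of a Boolean cube. By Parseval's identity, a discriminator has correlation $\Omega(1/c_1)$ with only $O(c_1^2)$ characters. Hence $\Omega(N/c_1^2)$ discriminators are needed when $c_2=0$.

\section{Lower Bounds on Discriminators}\label{sec:lower}

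\subsection{Every discriminator separates few pairs}

The following is our main result.

\begin{theorem}\label{thm:main}
For every $\tau\in(0,1)$ there exist $\delta,C>0$ such that the following holds for all sufficiently large $N$. There are distributions $(\bbP_v)_{v\in V}$ on a set $\cX$, with $|V|\le N$ and $|\cX|\le N^C$, and a nonempty set $E\subset V\times V$, such that
\begin{enumerate}
\item $\TV(\bbP_v,\bbP_w)\ge1-\tau$ for all $(v,w)\in E$;
\item for every $f:\cX\to[0,1]$,
\[
\big|\{(v,w)\in E:|\bbP_vf-\bbP_wf|>\tau\}\big|\le\frac{|E|}{N^{1+\delta}} .
\]
\end{enumerate}
\end{theorem}

The distributions are described in Section~\ref{sec:construction}, and the proof is completed in Appendix~\ref{pf:main}.

\subsection{Size of admissible families}

\begin{theorem}\label{thm:admissible}
For every $c_1\ge1$ and $c_2\in[0,1)$ there exists $\delta>0$ with the following properties.
\begin{enumerate}
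\item For all large $N$, there is a family of at most $N$ generators for which every $(c_1,c_2)$-admissible $\cF$ has $|\cF|\ge N^{1+\delta}$. The same bound holds for the covering number of $\cF$ in the supremum norm at scale $(1-c_2)/(5c_1)$.
\item The bound $|\cF|\ge N^{1+\delta}$ also holds under $W_1$, for a family of at most $N$ generators supported on a set of diameter at most one in a Euclidean space of dimension $O(\log N)$.
\item For every integer $d\ge1$, there is a generator family whose $\epsilon$-covering number under $\TV$ is at most $3\epsilon^{-d}$ for all $\epsilon\le1$, and for which every $(c_1,4\epsilon)$-admissible $\cF$ satisfies
\[
|\cF|\ge(16\epsilon)^{-(1+\delta)d}
\]
whenever $\epsilon$ is small enough.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:admissible} for the proof. The third statement is in the setting of~\cite[Theorem 2]{zjt}, where the exponent $d$ stands for the number of parameters of the generator. The exponent $2d$ for the discriminators cannot be brought down to $d$, however large a constant we allow in front of $OPT$.

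\begin{remark}\label{rem:scheffe}
A dominating set of the $\phi$-Scheff\'e graph of~\cite{kprw} gives a $(1/\phi,0)$-admissible family of at most the same size. Hence, for each fixed $\phi\in(0,1]$, Scheff\'e graphs of $N$ distributions can have domination number at least $N^{1+\delta(\phi)}$. Allowing tests other than Scheff\'e sets does not avoid this bound.
\end{remark}

\begin{remark}\label{rem:delta}
The exponent $\delta$ has to depend on $c_1$, as a routine variant of the greedy spanner argument~\cite{althofer} shows. Scan the pairs in order of decreasing distance. Keep the best discriminator of a pair only if those already kept violate~\eqref{eq:adm} on it, with $c_1=2t-1$ and $c_2=0$. The kept pairs contain no cycle of length at most $2t$. Indeed, by the triangle inequality, the discriminator of the earliest pair on such a cycle would serve one of the later pairs. So $O(N^{1+1/t})$ discriminators are kept. We do not determine the best exponent. Our proof gives only $1/\delta\le\exp\exp\exp\big(O(\tau^{-2}\log(2/\tau))\big)$ in Theorem~\ref{thm:main}.
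\end{remark}

\subsection{Learners other than projection}

Admissibility is only a sufficient condition for an oracle inequality. One might hope to use fewer discriminators by choosing them at random, or by processing their values in some other way. The next theorem rules this out at constant accuracy.

\begin{theorem}\label{thm:sq}
Let $\tau$, $\delta$ and $\cG=\{\bbP_v\}$ be as in Theorem~\ref{thm:main}. Consider a learner that chooses at most $N^{1+\delta}/10$ discriminators, possibly at random. It then receives, for each chosen $f$, a number within $\tau$ of $\bbP_Xf$, and outputs an arbitrary distribution $\tilde\bbP$. There exist $\bbP_X\in\cG$ and a valid rule for producing these numbers such that
\[
\TV(\tilde\bbP,\bbP_X)\ge\frac{1-\tau}{2}
\]
with probability at least $0.45$.
\end{theorem}

The proof is in Appendix~\ref{pf:sq}. Since $OPT=0$ here, the conclusion excludes an oracle inequality with any leading constant and a remainder below $(1-\tau)/2$.

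\begin{remark}
Both restrictions in Theorem~\ref{thm:sq} matter. If the discriminators are selected adaptively, a linear number of evaluations achieves the factor $3$~\cite{ms}; see~\cite{zou} for a recent algorithm with nearly linear running time. Also, the tolerance is fixed while $N$ grows, so the theorem is not a sample lower bound for general locally private protocols. For $OPT=0$, non-interactive protocols with $\tilde O(N)$ samples exist~\cite{gopi}.
\end{remark}

\section{Construction of Generators}\label{sec:construction}

The pairs in Theorem~\ref{thm:main} are the edges of a bipartite graph. Suppose $\bbP_vf-\bbP_wf>\tau$ for all $(v,w)$ in some set of edges. Then $f$ also separates the mixture of their left endpoints from the mixture of their right endpoints. We therefore arrange that every large set of edges has a subset for which the two mixtures almost coincide.

\subsection{Graphs in the rank metric}

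The geometric input is the following theorem.

\begin{theorem}\label{thm:rank}
For all integers $r,n\ge2$ there exist integers $\Gamma,m$ such that the following holds for every prime $p$. There is a bipartite graph $G$ with at most $p^\Gamma$ vertices, at least $p^{\Gamma+n-1}/4$ edges and no cycle of length at most $2r$, and there are matrices $\bX_v\in\bbF_p^{m\times m}$ indexed by its vertices, such that
\begin{align}\label{eq:isometry}
\min\{\rank(\bX_v-\bX_w),r\}=\min\{\dist_G(v,w),r\}\qquad\text{for all }v,w.
\end{align}
\end{theorem}

We build the graph in Section~\ref{sec:graph} and prove the theorem in Appendix~\ref{pf:rank}. Note that $\Gamma$ and $m$ do not depend on $p$. Note also that $n$ may be much larger than $r$, while adjacent matrices still differ by rank one.

\subsection{From matrices to distributions}\label{sec:dist}

Fix an integer $T\ge2$, and set
\begin{align}\label{eq:params}
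D=T^2+T+4,\qquad r=2D,\qquad q=p^{T^2+2},\qquad n=(T^2+2)(D+1)+3 .
\end{align}
Take the graph $G=(V,E)$ of Theorem~\ref{thm:rank}, and write each edge as $(v,w)$ with $v$ on the left. Let $\bA,\bB\in\bbF_p^{T\times m}$, $\bm\xi_i,\bm\eta_i\in\bbF_p^T$ and $J\in\{0,\dots,T-1\}$ be independent and uniform. The generator $\bbP_v$ is the law of
\begin{align}\label{eq:generator}
\Big(\bA,\ \bB,\ \bA\bX_v\bB^\top+\sum_{i=1}^{J}\bm\xi_i\bm\eta_i^\top\Big).
\end{align}

Moving along an edge adds one more rank-one term to the last component. A discriminator designed for that edge knows this term and can look for it.

\begin{lemma}\label{lem:singular}
For every $(v,w)\in E$, we have $\TV(\bbP_v,\bbP_w)\ge1-2/p$.
\end{lemma}

After averaging over many edges, the extra term looks like the noise. Its effect is then no larger than that of replacing $J$ by $J+1$.

\begin{lemma}\label{lem:mix}
Every set of at least $Dq^{D+1}$ edges contains edges $(v_1,w_1),\dots,(v_q,w_q)$ such that
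\[
\TV\Big(\frac1q\sum_{i=1}^q\bbP_{v_i},\ \frac1q\sum_{i=1}^q\bbP_{w_i}\Big)\le\frac1T+\frac2p .
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{pf:singular} and~\ref{pf:mix}. The threshold $Dq^{D+1}$ depends only on $T$ and $p$. We chose $n$ so that the average degree of $G$ exceeds it by a factor of order $p^2$, which is a fixed power of the number of vertices.

\subsection{Building the graph}\label{sec:graph}

We now construct the graph of Theorem~\ref{thm:rank} for arbitrary $r$ and $n$, in three steps.

\subsubsection{A graph defined by equations}

Put $k_0=n$. For $j=0,\dots,2r-1$, list all monomials of degree at most $2r$ in the variables $a_1,\dots,a_{k_j},b_1,\dots,b_{k_j}$ as $\mu_{k_j+1},\dots,\mu_{k_{j+1}}$. This defines $k_{j+1}$. Let $k=k_{2r}$, and note that $k>2r$. Over a field $\bbK$, join a left vertex $a\in\bbK^k$ to a right vertex $b\in\bbK^k$ if
\begin{align}\label{eq:tower}
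a_i+b_i=\mu_i(a,b)\qquad\text{for all }n<i\le k .
\end{align}
Triangular systems of this type are a known source of graphs of large girth~\cite{lu}. We need a stronger property, which also applies in the presence of nilpotent elements.

\begin{lemma}\label{lem:split}
Let $\cA$ be a commutative $\bbK$-algebra of dimension at most $2r$ as a vector space, generated by elements $a_1,\dots,a_k,b_1,\dots,b_k$ that satisfy~\eqref{eq:tower}. Then every element of $\cA$ equals $f(a)+g(b)$ for some polynomials $f,g$. In particular, the graph defined by~\eqref{eq:tower} over $\bbK$ has no cycle of length at most $2r$.
\end{lemma}

The proof is in Appendix~\ref{pf:split}.

\subsubsection{Moment matrices}

Let $s$ be the least prime with $s\ge2k$. Choose $\theta_1,\dots,\theta_{2k}\in\bbF_{p^s}$ linearly independent over $\bbF_p$, and let $\bm\Theta_i\in\bbF_p^{s\times s}$ be the matrix of multiplication by $\theta_i$. The norm form
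\[
\Phi(x_1,\dots,x_{2k})=\det\Big(\sum_{i=1}^{2k}x_i\bm\Theta_i\Big)
\]
is homogeneous of degree $s$, and
\begin{align}\label{eq:aniso}
\Phi(x)\ne0\qquad\text{for every nonzero }x\in\bbF_{p^j}^{2k}\text{ with }1\le j<s .
\end{align}
Indeed, $\bbF_{p^s}\otimes_{\bbF_p}\bbF_{p^j}$ is a field because $s$ and $j$ are coprime, and $\Phi(x)$ is the determinant over $\bbF_{p^j}$ of multiplication by its nonzero element $\sum_i\theta_i\otimes x_i$.

Over $\bbF_p$, the system~\eqref{eq:tower} has $p^{k+n}$ solutions, since $a$ and $b_1,\dots,b_n$ determine the rest of $b$. Pick $\kappa\in\bbF_p$ such that at least $p^{k+n-1}$ of them satisfy
\begin{align}\label{eq:slice}
\Phi(a,b)=\kappa .
\end{align}
Let $G_0$ be the bipartite graph on two copies of $\bbF_p^k$ whose edges are the solutions of~\eqref{eq:tower} and~\eqref{eq:slice}.

Write $R=\bbF_p[a,b]$, and $R_{\le j}$ for the polynomials of degree at most $j$. For an edge $e$, let $\bu_e$ be the vector of values at $e$ of the $m_0=\binom{2k+s}{s}$ monomials of degree at most $s$. For a chain $z$, that is, a function from the edges of $G_0$ to $\bbF_p$, define
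\[
\Lambda_z(f)=\sum_ez_ef(e),\qquad \bM(z)=\sum_ez_e\bu_e\bu_e^\top .
\]
Thus $\bM(z)$ is the matrix of the bilinear form $\Lambda_z(fg)$ on $R_{\le s}$.

\begin{lemma}\label{lem:flat}
Suppose $\rank\bM(z)=j\le r$. Then there exist an ideal $I\subset R$ and a linear functional $\lambda:R\to\bbF_p$ such that
\begin{enumerate}
\item $\dim_{\bbF_p}R/I\le j$, and $I$ contains $\Phi-\kappa$ and all the polynomials $a_i+b_i-\mu_i$;
\item $\lambda$ vanishes on $I$ and agrees with $\Lambda_z$ on $R_{\le2s}$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{pf:flat} for the proof.

\begin{remark}
Lemma~\ref{lem:flat} is in the spirit of the flat extension theorem~\cite{cf}. The use of the theorems of Macaulay and Gotzmann to extract a finite scheme from a moment matrix of low rank follows Buczy\'nska and Buczy\'nski~\cite{bb}. In general that scheme can have points at infinity, where~\eqref{eq:tower} gives no control. Equation~\eqref{eq:slice} excludes such points and costs only a factor $p$ in the number of edges.
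\end{remark}

\subsubsection{A covering graph}

The chain of a walk counts each left-to-right traversal of an edge as $+1$ and each right-to-left traversal as $-1$. The next lemma says that a walk of any length whose matrix has small rank can be replaced by a short path.

\begin{lemma}\label{lem:path}
Let $z$ be the chain of a walk in $G_0$ from $x$ to $y$, and suppose $\rank\bM(z)=j\le r$. Then $G_0$ contains a path from $x$ to $y$ with at most $j$ edges whose chain $z'$ satisfies $\bM(z')=\bM(z)$.
\end{lemma}

The proof is in Appendix~\ref{pf:path}. Now choose a component $H$ of $G_0$ with the largest ratio of edges to vertices, and a root in $H$. Let $G_1$ have as vertices the pairs $(x,\bM(z))$, where $z$ is the chain of a walk from the root to $x$. For each edge $e=(a,b)$ of $H$, join each vertex $(a,\bX)$ to $(b,\bX+\bu_e\bu_e^\top)$. The graph of Theorem~\ref{thm:rank} consists of disjoint copies of $G_1$.

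\begin{remark}
Homology covers were used to embed graphs of large girth in Hilbert space and in $\ell_1$ by Arzhantseva, Guentner and \v{S}pakula~\cite{ags} and by Ostrovskii~\cite{ostrovskii}. Such a cover records the entire chain of a walk modulo two, so it is exponentially larger than its base. Recording only low-degree moments is the idea behind the short code~\cite{shortcode}. Here the field grows while the number of moments stays fixed, so the cover has polynomial size.
\end{remark}

\newpage
\appendix

\section{Definition of Terms}\label{app:def}

\begin{definition}[Covering number]
The $\epsilon$-covering number of a set in a metric space is the smallest size of a subset such that every point of the set is within distance $\epsilon$ of a point of the subset.
\end{definition}

\begin{definition}[Chains and flows]
Orient the edges of a bipartite graph from left to right. A chain is a finitely supported function from the edges to a field. Its \emph{marginal} at a vertex is the sum of its values on the edges at that vertex. Its \emph{net outflow} is the marginal at a left vertex, and minus the marginal at a right vertex. A chain is a \emph{unit flow from $x$ to $y$} if its net outflow is $1_x-1_y$. The chain of any walk from $x$ to $y$ is such a flow.
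\end{definition}

\begin{definition}[Covering map]
A graph homomorphism is a covering map if it sends the edges at each vertex bijectively to the edges at its image. Walks lift uniquely along a covering map once the starting vertex is chosen. If the base is connected, all fibers have the same size.
\end{definition}

\begin{definition}[Hilbert function]
Let $S$ be a polynomial ring over a field, $S_i$ its space of forms of degree $i$, and $\mathfrak a$ a homogeneous ideal. Write $\mathfrak a_i=\mathfrak a\cap S_i$. The Hilbert function of $S/\mathfrak a$ is $h_{\mathfrak a}(i)=\dim S_i/\mathfrak a_i$.
\end{definition}

\section{Proof of Lemmas and Theorems}

We prove the results in their logical order: first the graph, then the distributions, and finally the lower bounds.

\subsection{Proof of Lemma~\ref{lem:split}}\label{pf:split}

We use the following observation here and in Appendix~\ref{pf:path}. An algebra of dimension at most $t$ is spanned by the monomials of degree at most $t$ in any generating set. Indeed, the spans of the monomials of degree at most $0,1,2,\dots$ increase strictly until they fill the algebra.

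We may assume $\cA\ne0$. Let $\cL_i$, $\cR_i$ and $\cA_i$ be the unital subalgebras generated by $a_1,\dots,a_i$, by $b_1,\dots,b_i$, and by both lists, respectively. The $2r+1$ nested algebras $\cA_{k_0},\dots,\cA_{k_{2r}}$ have dimensions between $1$ and $2r$. So $\cA_{k_j}=\cA_{k_{j+1}}$ for some $j<2r$. By the observation, $\cA_{k_j}$ is spanned by the elements $\mu_i=a_i+b_i$ with $k_j<i\le k_{j+1}$. Therefore
\begin{align}\label{eq:split}
\cA_i=\cL_i+\cR_i
\end{align}
holds for $i=k_{j+1}$.

Suppose that~\eqref{eq:split} holds for $i-1$, where $k_{j+1}<i\le k$. Since $\mu_i\in\cA_{i-1}$, we can write $\mu_i=\alpha+\beta$ with $\alpha\in\cL_{i-1}$ and $\beta\in\cR_{i-1}$. By~\eqref{eq:tower}, the element
\[
\gamma=a_i-\alpha=\beta-b_i
\]
lies in both $\cL_i$ and $\cR_i$, and it generates $\cA_i$ over $\cA_{i-1}$. Hence
\[
\cA_i=\sum_{t\ge0}\gamma^t(\cL_{i-1}+\cR_{i-1})\subset\cL_i+\cR_i .
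\]
By induction,~\eqref{eq:split} holds for $i=k$, which is the first claim.

Now suppose the graph has a cycle with at most $2r$ edges. The algebra of all $\bbK$-valued functions on these edges has dimension at most $2r$ and is generated by the coordinates. So each such function has the form $f(a)+g(b)$, and its alternating sum around the cycle is zero. This is false for the indicator of one edge. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{pf:flat}

\subsubsection{Growth of Hilbert functions}

We use the following special case of Macaulay's bound and Gotzmann's persistence theorem. Both hold over any field.

\begin{lemma}[{\cite[Sections 4.2 and 4.3]{bh}}]\label{lem:gotzmann}
Let $\mathfrak a$ be a homogeneous ideal generated in degrees at most $i$, where $i\ge1$, and suppose $h_{\mathfrak a}(i)\le i$. Then $h_{\mathfrak a}(i+1)\le h_{\mathfrak a}(i)$. If equality holds, then $h_{\mathfrak a}(i')=h_{\mathfrak a}(i)$ for all $i'\ge i$.
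\end{lemma}

Suppose $\mathfrak a$ is generated in degrees at most $s$ and $h_{\mathfrak a}(s)\le r\le s$. Applying the lemma at $i=s,s+1,\dots$ shows that $h_{\mathfrak a}$ decreases strictly until it becomes constant. Thus
\begin{align}\label{eq:constant}
h_{\mathfrak a}(i)\text{ is nonincreasing for }i\ge s\text{ and constant for }i\ge s+r .
\end{align}

\subsubsection{Proof of the lemma}

Let $S=R[x_0]$, and identify $S_i$ with $R_{\le i}$ by setting $x_0=1$. Multiplication by $x_0$ then becomes the inclusion $R_{\le i}\subset R_{\le i+1}$. The kernel
\[
K=\{f\in R_{\le s}:\Lambda_z(fg)=0\text{ for all }g\in R_{\le s}\}
\]
has codimension $j$ in $R_{\le s}$. It contains $\Phi-\kappa$ and each $a_i+b_i-\mu_i$, since these have degree at most $s$ and vanish on all edges of $G_0$. Let $\mathfrak a\subset S$ be the ideal generated by $K\subset S_s$, and let $\mathfrak b=\mathfrak a+(x_0)$. We have $h_{\mathfrak b}(s)\le h_{\mathfrak a}(s)=j$, so both ideals satisfy~\eqref{eq:constant}.

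We claim that $\mathfrak b$ has no projective zero over $\overline{\bbF}_p$. Distinct points impose independent conditions on forms of large degree, and Hilbert functions do not change under field extension. So $\mathfrak a$ has at most $j$ projective zeros. The Frobenius map permutes them. Hence each of them has homogeneous coordinates $(x_0,a,b)$ in a field $\bbF_{p^t}$ with $t\le j<s$. The ideal $\mathfrak a$ contains $\Phi(a,b)-\kappa x_0^s$. At a zero with $x_0=0$ we would therefore have $\Phi(a,b)=0$, and~\eqref{eq:aniso} would force all coordinates to vanish. This proves the claim.

By the projective Nullstellensatz, $h_{\mathfrak b}(i)=0$ for large $i$. By~\eqref{eq:constant}, this holds for all $i\ge s+r$. So for each $i\ge2s$, multiplication by $x_0$ maps $S_i/\mathfrak a_i$ onto $S_{i+1}/\mathfrak a_{i+1}$. These spaces have equal dimensions by~\eqref{eq:constant}, so the map is bijective.

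Let $I$ be the ideal of $R$ generated by $K$. Under our identification, $I$ is the increasing union of the spaces $\mathfrak a_i$. Hence the natural map
\[
R_{\le2s}/\mathfrak a_{2s}\longrightarrow R/I
\]
is bijective, and $\dim R/I=h_{\mathfrak a}(2s)\le j$. The space $\mathfrak a_{2s}$ is spanned by the products $fg$ with $f\in K$ and $g\in R_{\le s}$, so $\Lambda_z$ vanishes on it. Thus $\Lambda_z$ induces a functional on $R/I$. Its pullback to $R$ is the required $\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{pf:path}

Take $I$ and $\lambda$ from Lemma~\ref{lem:flat}. Let $W\subset\overline{\bbF}_p^{\,2k}$ be the zero set of $I$, so that $|W|\le j$. The points of $W$ are edges of the graph~\eqref{eq:tower} over $\overline{\bbF}_p$. By Lemma~\ref{lem:split}, they form a forest.

\medskip\noindent\emph{Step 1: the marginals of $\lambda$.}
We claim that
\begin{align}\label{eq:marginals}
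\lambda(f(a))=\Lambda_z(f(a)),\qquad\lambda(g(b))=\Lambda_z(g(b))
\end{align}
for polynomials $f,g$ of any degree. The marginals of $z$ vanish outside $\{x,y\}$. So $\Lambda_z(f(a))$ depends only on the values of $f$ at the left vertices among $x,y$. Let $I'$ be the ideal of those $f\in I\cap\bbF_p[a]$ that vanish at these vertices. It has codimension at most $r+2$ in $\bbF_p[a]$. The difference $\lambda-\Lambda_z$ vanishes on $I'$. It also vanishes on the polynomials of degree at most $r+2\le2s$, and these span $\bbF_p[a]/I'$. So it vanishes on $\bbF_p[a]$. The same argument applies to $\bbF_p[b]$.

\medskip\noindent\emph{Step 2: $\lambda$ is a chain on $W$.}
Regard $\lambda$ as a functional on $\cA=R/I$. By Lemma~\ref{lem:split}, any $\phi\in\cA$ has the form $f(a)+g(b)$, and then $\phi^p=f(a)^p+g(b)^p$. The edges of $G_0$ have coordinates in $\bbF_p$, so $\Lambda_z$ takes the same value on a polynomial and on its $p$-th power. By~\eqref{eq:marginals},
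\[
\lambda(\phi^p)=\lambda(\phi)\qquad\text{for all }\phi\in\cA .
\]
Iterating shows that $\lambda$ vanishes on nilpotent elements.

The quotient of $\cA$ by its nilpotent elements is a product of finite fields. Every $\bbF_p$-linear functional on a finite field is an $\overline{\bbF}_p$-linear combination of the embeddings of that field in $\overline{\bbF}_p$. The resulting homomorphisms $\cA\to\overline{\bbF}_p$ are the evaluations at the points of $W$. So there are $z'_e\in\overline{\bbF}_p$ with
\[
\lambda(f)=\sum_{e\in W}z'_ef(e)\qquad\text{for all }f\in R .
\]

\medskip\noindent\emph{Step 3: this chain is a path in $G_0$.}
Extend~\eqref{eq:marginals} linearly to polynomials over $\overline{\bbF}_p$. By interpolation, $z'$ and $z$ have the same marginals. Thus $z'$ is a unit flow from $x$ to $y$ supported on a forest.

If $x=y$, removing leaves one at a time shows that $z'=0$, the chain of the empty path. Suppose $x\ne y$. The net outflows in each tree sum to zero, so $x$ and $y$ lie in the same tree. Subtracting the chain of the path between them and removing leaves again, we find that $z'$ is the chain of this path. The path has at most $j$ edges.

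The Frobenius map is an automorphism of the forest, and it fixes $x$ and $y$. It therefore fixes each vertex of the unique path between them. So the edges of this path have coordinates in $\bbF_p$. They satisfy~\eqref{eq:tower} and~\eqref{eq:slice}, and hence belong to $G_0$.

In both cases $\Lambda_{z'}=\lambda=\Lambda_z$ on $R_{\le2s}$, which gives $\bM(z')=\bM(z)$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{pf:rank}

The graph $G_0$ has $2p^k$ vertices and at least $p^{k+n-1}$ edges. So the ratio of edges to vertices in $H$ is at least $p^{n-1}/2$. The projection $(x,\bX)\mapsto x$ is a covering map from $G_1$ to $H$, so $G_1$ has the same ratio. A cycle in $G_1$ projects to a closed non-backtracking walk in $H$, which contains a cycle of no greater length. By Lemma~\ref{lem:split}, $G_1$ has no cycle of length at most $2r$. The number of its vertices is at most $2p^{k+m_0^2}\le p^\Gamma$, where
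\[
\Gamma=k+m_0^2+1 .
\]

For a vertex $v=(x,\bX)$ of $G_1$, set $\bX_v=\bX$. Adjacent matrices differ by rank one, so $\rank(\bX_v-\bX_w)\le\dist_{G_1}(v,w)$. Conversely, let $v=(x,\bX_v)$ and $w=(y,\bX_w)$ satisfy $\rank(\bX_w-\bX_v)=j\le r$. Going through the root gives a walk from $x$ to $y$ whose matrix is $\bX_w-\bX_v$. Lemma~\ref{lem:path} gives a path from $x$ to $y$ with at most $j$ edges and the same matrix. Its lift from $v$ ends at $w$, so $\dist_{G_1}(v,w)\le j$. This proves~\eqref{eq:isometry} for $G_1$.

Let $G$ consist of $\lfloor p^\Gamma/|V(G_1)|\rfloor$ disjoint copies of $G_1$. It has between $p^\Gamma/2$ and $p^\Gamma$ vertices, and hence at least $p^{\Gamma+n-1}/4$ edges. Give the copies distinct labels in $\bbF_p^\Gamma$. To each matrix in a copy, append a diagonal block in which every entry of the label of that copy appears $r$ times. Ranks of differences within a copy are unchanged, and differences between copies have rank at least $r$. So~\eqref{eq:isometry} holds for $G$, with $m=m_0+r\Gamma$. The numbers $k,s,m_0,\Gamma,m$ depend only on $r$ and $n$. \qed

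\subsection{Proof of Lemma~\ref{lem:singular}}\label{pf:singular}

By~\eqref{eq:isometry}, $\bX_w-\bX_v=\bx\by^\top$ with $\bx,\by\ne0$. The vectors $\bm\xi_0=\bA\bx$ and $\bm\eta_0=\bB\by$ are uniform. Consider the set of triples $(\bA,\bB,\bY)$ for which $\bm\xi_0$ lies in the column space of $\bY-\bA\bX_v\bB^\top$.

Under $\bbP_v$, this matrix has rank at most $T-1$ and is independent of $\bm\xi_0$. So the set has probability at most $1/p$.

Under $\bbP_w$, the matrix is $\sum_{i=0}^J\bm\xi_i\bm\eta_i^\top$. With probability at least $1-1/p$, the vector $\bm\eta_0$ is outside the span of $\bm\eta_1,\dots,\bm\eta_J$. In that case some vector $\mathbf t$ has $\bm\eta_0^\top\mathbf t=1$ and $\bm\eta_i^\top\mathbf t=0$ for $1\le i\le J$, and the matrix maps $\mathbf t$ to $\bm\xi_0$. So the set has probability at least $1-1/p$. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}\label{pf:mix}

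Let $\nu_\ell$ be the law of $\sum_{i=1}^\ell\bm\xi_i\bm\eta_i^\top$, and let $\nu=\frac1T\sum_{\ell=0}^{T-1}\nu_\ell$. Let $\bbP_v^{(\ell)}$ be the law of~\eqref{eq:generator} with $J+\ell$ in place of $J$. The laws of $J+\ell$ and $J+\ell+1$ are at total variation distance $1/T$, so
\begin{align}\label{eq:shift}
\TV\big(\bbP_v^{(\ell)},\bbP_v^{(\ell+1)}\big)\le1/T .
\end{align}

All distributions below have the same marginal on $(\bA,\bB)$. The distance between two of them is therefore the expected distance between the conditional laws of the third component. For a mixture $\frac1q\sum_i\bbP_{v_i}$, that conditional law is the convolution of $\nu$ with the empirical distribution of the matrices $\bA\bX_{v_i}\bB^\top$. We will use that translation and convolution do not increase total variation distance.

\subsubsection{Scattered vertices}

Suppose $v_1,\dots,v_q$ are at pairwise graph distance at least $D-2$. We show that
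\begin{align}\label{eq:far}
\TV\Big(\frac1q\sum_i\bbP_{v_i},\ \mathbb U\Big)\le\frac1p,
\end{align}
where $\mathbb U$ is the uniform distribution on the sample space.

For $i\ne i'$, equation~\eqref{eq:isometry} shows that $\bX_{v_i}-\bX_{v_{i'}}$ has rank $j\ge T^2+T+2$. Write it as $\mathbf C_1\mathbf C_2^\top$, where both factors have $j$ linearly independent columns. Then $\bA\mathbf C_1$ and $\bB\mathbf C_2$ are independent uniform $T\times j$ matrices. By a union bound, the rows of $\bA\mathbf C_1$ are dependent with probability at most $p^{T-j}$. When they are independent, $(\bA\mathbf C_1)(\bB\mathbf C_2)^\top$ is uniform. Hence
\[
\Pr\big(\bA\bX_{v_i}\bB^\top=\bA\bX_{v_{i'}}\bB^\top\big)\le p^{-T^2}(1+p^{-2}).
\]
Let $\hat\nu$ be the empirical distribution of the matrices $\bA\bX_{v_i}\bB^\top$. Its expected $\chi^2$-divergence from the uniform distribution on $\bbF_p^{T\times T}$ is
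\[
p^{T^2}\,\bbE\sum_{\bY}\hat\nu(\bY)^2-1\le\frac{p^{T^2}}{q}+p^{-2}=2p^{-2}.
\]
Since $\TV\le\frac12\sqrt{\chi^2}$, its expected total variation distance from uniform is at most $1/p$. Convolution with $\nu$ preserves the uniform distribution, and~\eqref{eq:far} follows.

\subsubsection{Branching vertices}

Suppose $v_1,\dots,v_q$ are the ends of paths of a common length $\ell\le D$ that start at a vertex $o$ and share no other vertex. We show that
\begin{align}\label{eq:near}
\TV\Big(\frac1q\sum_i\bbP_{v_i},\ \bbP_o^{(\ell)}\Big)\le\frac1p .
\end{align}

This is trivial for $\ell=0$. Otherwise, summing along the $i$-th path gives $\bX_{v_i}-\bX_o=\sum_{t=1}^\ell\bx_{it}\by_{it}^\top$. For $i\ne i'$, the two paths together form a path of length $2\ell\le r$. It is a shortest path, because $G$ has no cycle of length at most $2r$. By~\eqref{eq:isometry}, the matrix
\[
\sum_{t=1}^\ell\bx_{it}\by_{it}^\top-\sum_{t=1}^\ell\bx_{i't}\by_{i't}^\top
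\]
has rank $2\ell$. So its $2\ell$ left factors are linearly independent, and so are its $2\ell$ right factors. Their images under $\bA$ and $\bB$, respectively, are independent uniform vectors.

It follows that the matrices $\bA(\bX_{v_i}-\bX_o)\bB^\top$ are pairwise independent, each with law $\nu_\ell$. Their empirical distribution $\hat\nu$ satisfies
\[
\bbE\,\TV(\hat\nu,\nu_\ell)\le\frac12\sum_{\bY}\sqrt{\frac{\nu_\ell(\bY)}q}\le\frac12\sqrt{\frac{p^{T^2}}q}=\frac1{2p}.
\]
Translating by $\bA\bX_o\bB^\top$ and convolving with $\nu$ gives~\eqref{eq:near}.

\subsubsection{Finding one of the two configurations}

Let $\cS$ be a set of at least $Dq^{D+1}$ edges. Choose a maximal subset of $\cS$ whose left endpoints are at pairwise distance at least $D$.

Suppose this subset has at least $q$ edges, and take $q$ of them. Their right endpoints are at pairwise distance at least $D-2$. So~\eqref{eq:far} applies to both sides, and the two mixtures are within $2/p$ of each other.

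Otherwise, maximality shows that every edge of $\cS$ lies in one of fewer than $q$ balls of radius $D$. One of these balls contains more than $Dq^D$ edges of $\cS$. This ball is a tree, since $G$ has no cycle of length at most $4D$. Root it at its center. For some $j\in\{1,\dots,D\}$, more than $q^D$ of these edges join depth $j-1$ to depth $j$.

The subtree spanned by the root and these edges has more than $q^j$ leaves, all at depth $j$. So one of its vertices $o$ has more than $q$ children in the subtree. Going down through $q$ different children gives $q$ paths from $o$ of a common length $\ell\in\{1,\dots,D\}$. They share only $o$, and their last edges belong to $\cS$.

Since $G$ is bipartite, the far endpoints of these last edges are all on one side, and the near endpoints are all on the other. By~\eqref{eq:near}, the two mixtures are within $1/p$ of $\bbP_o^{(\ell)}$ and $\bbP_o^{(\ell-1)}$, respectively. Together with~\eqref{eq:shift}, this gives the bound $1/T+2/p$. \qed

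\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Set $T=\lceil2/\tau\rceil$, and define $D,r,n$ by~\eqref{eq:params}. The numbers $\Gamma$ and $m$ of Theorem~\ref{thm:rank} then depend only on $\tau$. For large $N$, Bertrand's postulate gives a prime $p$ with
\[
\tfrac12N^{1/\Gamma}\le p\le N^{1/\Gamma},
\]
and we have $2/p\le\tau/2$. Take the graph and the distributions of Section~\ref{sec:dist}. Then $|V|\le N$, and $|\cX|=p^{2Tm+T^2}\le N^C$ with $C=(2Tm+T^2)/\Gamma$. The first claim follows from Lemma~\ref{lem:singular}.

Fix $f:\cX\to[0,1]$. Suppose at least $Dq^{D+1}$ edges satisfy $\bbP_vf-\bbP_wf>\tau$. Averaging this inequality over the edges given by Lemma~\ref{lem:mix} yields $\tau<1/T+2/p$, which is false. The same argument applies to $1-f$. So $f$ has advantage more than $\tau$ on fewer than $2Dq^{D+1}$ edges.

By the choice of $n$, we have $|E|\ge p^{\Gamma+2}q^{D+1}/4$. The fraction of edges on which $f$ has advantage more than $\tau$ is therefore at most
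\[
8Dp^{-\Gamma-2}\le2^{\Gamma+5}D\,N^{-1-2/\Gamma}\le N^{-1-1/\Gamma}
\]
for large $N$. This proves the second claim with $\delta=1/\Gamma$.

For the estimate in Remark~\ref{rem:delta}, note that $r=O(T^2)$, $n=O(T^4)$ and $k_{j+1}\le(3k_j)^{2r+1}$. So $k\le\exp\exp(O(T^2\log T))$. Since $s\le4k$, we have $m_0\le2^{6k}$ and $\Gamma\le2^{O(k)}$. \qed

\subsection{Proof of Theorem~\ref{thm:admissible}}\label{pf:admissible}

It suffices to find an exponent for each statement separately and take the smallest.

\medskip\noindent\emph{First statement.}
Apply Theorem~\ref{thm:main} with $\tau=(1-c_2)/(5c_1)$. For $(v,w)\in E$, admissibility gives
\[
c_1L_\cF(\bbP_v,\bbP_w)\ge1-\tau-c_2\ge4c_1\tau .
\]
So some $f\in\cF$ has advantage more than $3\tau$ on this pair. Any $\tau$-covering of $\cF$ in the supremum norm then contains a function with advantage more than $\tau$ on it. Each function does so for at most $|E|N^{-1-\delta}$ pairs. Hence every such covering, including $\cF$ itself, has at least $N^{1+\delta}$ elements.

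\medskip\noindent\emph{Second statement.}
Keep the same $\tau$ and the same distributions. Apply the Johnson--Lindenstrauss lemma~\cite{jl} to a regular simplex. It identifies $\cX$ with a set in dimension $O(\tau^{-2}\log|\cX|)=O(\log N)$ whose nonzero distances lie in $[1-\tau,1]$. For $(v,w)\in E$,
\[
W_1(\bbP_v,\bbP_w)\ge(1-\tau)\TV(\bbP_v,\bbP_w)\ge1-2\tau ,
\]
so admissibility gives $L_\cF(\bbP_v,\bbP_w)\ge3\tau$. After adding a constant, a $1$-Lipschitz function maps $\cX$ into $[0,1]$. The same count gives $|\cF|\ge N^{1+\delta}$.

\medskip\noindent\emph{Third statement.}
For all large $j$, let $\cG_j$ be the family from the first statement with parameters $(c_1,1/2)$ and $N=2^{jd}$. Place these families on disjoint sets, and let $\bbP_*$ be a point mass outside all of them. Define
\[
\cG=\{\bbP_*\}\cup\bigcup_j\big\{(1-2^{-j})\bbP_*+2^{-j}\bbP:\bbP\in\cG_j\big\}.
\]
The members with $2^{-j}\le\epsilon$ are within $\epsilon$ of $\bbP_*$. The others number at most $\sum_{0\le j<\log_2(1/\epsilon)}2^{jd}\le2\epsilon^{-d}$. So the $\epsilon$-covering number is at most $3\epsilon^{-d}$.

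Let $\cF$ be $(c_1,4\epsilon)$-admissible for $\cG$. For small $\epsilon$, choose $j$ with $8\epsilon\le2^{-j}<16\epsilon$. Apply~\eqref{eq:adm} to two members of the $j$-th layer and multiply by $2^j$. This shows that $\cF$ is $(c_1,1/2)$-admissible for $\cG_j$. Hence $|\cF|\ge2^{jd(1+\delta)}\ge(16\epsilon)^{-(1+\delta)d}$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}\label{pf:sq}

Call a pair in $E$ \emph{missed} if every chosen discriminator has advantage at most $\tau$ on it. By Theorem~\ref{thm:main}, any choice of discriminators misses at least nine tenths of the pairs. So some fixed pair $(v,w)$ is missed with probability at least $0.9$.

Consider the two cases $\bbP_X=\bbP_v$ and $\bbP_X=\bbP_w$. If $(v,w)$ is missed, report $\bbP_vf$ for each chosen $f$. Otherwise report the exact values. This rule is valid in both cases.

Run the learner with the same random choices in the two cases. When $(v,w)$ is missed, it returns the same $\tilde\bbP$ in both. Since $\TV(\bbP_v,\bbP_w)\ge1-\tau$, this output is at distance at least $(1-\tau)/2$ from $\bbP_v$ or from $\bbP_w$. The two failure probabilities therefore sum to at least $0.9$, and one of them is at least $0.45$. \qed

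\end{document}
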